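\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{condition*}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Div}{\mathbf{Div}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\opt}{\tilde{\theta}^{*}}
\newcommand{\Jx}{\mathbf{J}_{x}}
\newcommand{\Jt}{\mathbf{J}_{\theta}}

\title{An Elementary Proof of the Generalization Bound\\ for Proximal-Support Augmentations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
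\maketitle

\begin{abstract}
Proximal support is the ability of a data augmentation to produce every point of a small ball around its input. Yoo and Yoon bound the risk, under an arbitrary distribution shift, of a model fitted to such an augmentation. Their argument combines an input--parameter duality with an imported VC-type bound for flat minima. We prove the same inequality, with the same constants, without VC theory, concentration inequalities, or any imported generalization bound. When the optimum has zero augmented risk on the population, as in their definition, the proof takes a few lines and works for every model. When it fits only the augmented training set, a short packing argument suffices under the linearization that they adopt. We also show that this second version is false for general nonlinear models, and that it becomes true once the sample size is ten times the VC dimensions in the bound.
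\end{abstract}

\section{Introduction}

\textit{Robustness to distribution shift} is the ability of a trained model to keep a low risk when the test data differ from the training data. Data augmentation is a standard way of seeking it. \citet{YY} explain this practice through the proximal-support augmentation (PSA) condition. Their main result (their Theorem~3) bounds the target risk of a model that is optimal for the augmented data by the sum of an empirical risk, a divergence between source and target, and a complexity term.

Although the inequality is short, its derivation has several layers. Input perturbations are translated into parameter perturbations by Taylor expansion. Two worst-case empirical risks, one in each space, are then compared. The statistical work is finally delegated to the VC-type bound of \citet{SWAD}. We know of no other proof of the inequality.

In this paper, we give a direct proof. Yoo and Yoon define the optimum by the true risk in their main text and by the training set in their appendix, so our analysis has two parts. \textbf{i)} A population optimum has zero clean risk, because the ball around an input contains that input. The bound then holds deterministically (Theorem~\ref{thm:main}(A)). \textbf{ii)} For a training-set optimum, we fix a maximal separated set of high-risk parameters. It is unlikely that any of them fits the training set, yet a flat high-risk optimum would force one of them to do so (Theorem~\ref{thm:main}(B)). The comparison with a fixed nearby parameter is an idea of \citet{NR}.

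Part ii) obtains flatness from the same linearization as the original proof. As a complement, which the main proof does not use, we examine what remains true without it (Theorem~\ref{thm:nonlinear} and Section~\ref{sec:tests}).

\section{Preliminaries}

\subsection{Basic Notations}

A model $f(\cdot;\theta):\R^n\to\R^c$ has its parameter in a set $\Theta\subset\R^p$ with $0<\diam(\Theta)<\infty$. Norms are Euclidean and logarithms are natural. For an example $z=(x,y)$, write $\ell_\theta(z)=\cL(f(x;\theta),y)$. We take $\Theta$ and the map $(\theta,z)\mapsto\ell_\theta(z)$ to be Borel. The loss takes values in $[0,1]$, a normalization that \citet{YY} inherit from the results of \citet{SWAD}.

The source and target distributions are $\cD$ and $\cT$. We put $\cE_\cD(\theta)=\E_{z\sim\cD}\,\ell_\theta(z)$, likewise for $\cT$, and
\[
\Div(\cD,\cT)=2\sup_A|\Prob_\cD(A)-\Prob_\cT(A)|.
\]
The training set $S$ consists of $N$ independent examples $z_i=(x_i,y_i)$ from $\cD$.

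Given $\delta\in(0,1)$ and a cover $\Theta=\bigcup_{k=1}^M\Theta_k$ with VC dimensions $v_k$, the complexity term is
\[
B=\max_{1\le k\le M}\sqrt{\frac{v_k\log(N/v_k)}{N}+\frac{\log(M/\delta)}{N}}.
\]
As usual for this expression, $v_k\le N$ is understood, since otherwise the radicand can be negative. The first summand is $0$ if $v_k=0$. By the VC dimension of $\Theta_k$ we mean that of the error sets $\{z:\ell_\theta(z)>0\}$, $\theta\in\Theta_k$. Theorem~\ref{thm:main} does not depend on this choice of definition.

\subsection{Data Augmentation}

A label-preserving augmentation $\cA$ replaces $x$ by a random point with density $\mathcal{P}_\cA(\cdot\,|\,x)$. We write $\tilde\cD$ for the law of $(\cA(x),y)$ when $(x,y)\sim\cD$, and $\hat\cE_{\tilde\cD}$ for the average loss on the augmented training examples. Our proofs use only $\hat\cE_{\tilde\cD}\ge0$.

\begin{condition*}[PSA; \citealp{YY}]
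There is $\gamma_\cA>0$ such that $\mathcal{P}_\cA(x+u\,|\,x)>0$ for every input $x$ and all $\|u\|\le\gamma_\cA$.
\end{condition*}

We assume PSA throughout. As in Appendix~B.2 of \citet{YY}, \emph{zero augmented loss} at $(x,y)$ means zero loss on every augmented version of $(x,y)$. We need only the consequence
\begin{equation}\label{eq:ball}
\ell_\theta(x+u,y)=0\qquad\text{for all }\|u\|\le\gamma_\cA.
\end{equation}
If $\ell_\theta$ is continuous, or just lower semicontinuous, in the input, then zero \emph{expected} loss over the augmentations of $(x,y)$ already gives \eqref{eq:ball}. Indeed, the inputs with positive loss form an open set, and an open set that meets the ball meets it in positive volume.

\begin{definition}[Optimal parameters]
A parameter $\opt\in\Theta$ is

\noindent\textbf{(A)} a \emph{population optimum} if it has zero augmented loss at $\cD$-almost every example;

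\noindent\textbf{(B)} a \emph{sample optimum} if it has zero augmented loss at $z_1,\dots,z_N$.
\end{definition}

The first notion is the requirement $\cE_{\tilde\cD}(\opt)=0$ under which Yoo and Yoon state their theorem. The second is the one used in their appendix.

\subsection{Model Flatness}

Let $\Jx^i$ and $\Jt^i$ be the Jacobians of $f$ in the input and in the parameter at $(x_i;\opt)$. The flatness radius of Yoo and Yoon is
\[
\gamma_\Theta=\Bigl(\max_{i\le N}\frac{\sigma_{\max}(\Jt^i)}{\sigma_{\min}(\Jx^i)}\Bigr)^{-1}\gamma_\cA,
\]
where $\sigma_{\max}$ and $\sigma_{\min}$ are the extreme singular values. Their Appendix~B.1 assumes full-rank Jacobians and treats first-order Taylor expansions as equalities. We name this assumption in order to track where it is used.

\begin{condition*}[First-order model]
For each $i\le N$, the matrix $\Jx^i$ has rank $c$, and
\[
f(x_i+u;\opt)=f(x_i;\opt)+\Jx^iu,\qquad f(x_i;\opt+\Delta)=f(x_i;\opt)+\Jt^i\Delta
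\]
whenever $\|u\|\le\gamma_\cA$ and $\|\Delta\|\le\gamma_\Theta$.
\end{condition*}

\section{What Does the Generalization Bound Require?}

We proceed in two steps: \textbf{i)} from zero augmented loss to zero clean loss, and \textbf{ii)} from zero clean loss to a bound on the target risk.

\subsection{From Augmented Loss to Clean Loss}

\begin{lemma}[Zero clean loss]\label{lem:clean}\mbox{}

\noindent\textbf{(A)} A population optimum has $\cE_\cD(\opt)=0$, and a sample optimum has zero loss on $S$.

\noindent\textbf{(B)} If a sample optimum $\opt$ satisfies the first-order model, then every $\theta$ with $\|\theta-\opt\|\le\gamma_\Theta$ has zero loss on $S$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

\begin{remark}
\textbf{(The flatness comparison is a set inclusion)}
Part (B) is the pseudoinverse computation behind Theorem~1 of \citet{YY}, which we repeat for completeness. Their Theorem~2 says that the least flat augmented optimum is at least as flat as the least flat clean optimum, with flatness measured on the clean empirical risk. This follows from part (A) alone. Every augmented optimum is a clean optimum, and passing to a subset cannot lower a minimum.
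\end{remark}

\subsection{From Clean Loss to Generalization}

With $\gamma=\gamma_\Theta$, the following is Theorem~3 of \citet{YY}, for each of the two notions of optimum.

\begin{theorem}[Generalization bound]\label{thm:main}
Let $\gamma>0$ and $M=\lceil\diam(\Theta)/\gamma\rceil^p$, and let $\Theta_1,\dots,\Theta_M$ be any cover of $\Theta$. Consider the inequality
\begin{equation}\label{eq:main}
\cE_\cT(\opt)<\hat\cE_{\tilde\cD}(\opt)+\frac12\Div(\cD,\cT)+\max_{1\le k\le M}\sqrt{\frac{v_k\log(N/v_k)}{N}+\frac{\log(M/\delta)}{N}}.
\end{equation}

\noindent\textbf{(A) Population optima.} For every model, \eqref{eq:main} holds for all population optima and all training sets. In fact, $\cE_\cT(\opt)\le\frac12\Div(\cD,\cT)$.

\noindent\textbf{(B) Sample optima.} With probability at least $1-\delta$, \eqref{eq:main} holds for all sample optima that satisfy the first-order model with $\gamma_\Theta\ge\gamma$.
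\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}\label{rem:fast}
\textbf{(The VC dimensions can be dropped)}
Part (A) uses only $B>0$. Part (B) is proved with $\sqrt{\log(M/\delta)/N}$ in place of $B$. The same argument also allows $\bigl(\frac73\log M+\log(1/\delta)\bigr)/N$, which decays at the rate $1/N$.
\end{remark}

\begin{remark}\label{rem:adaptive}
\textbf{(Measuring the radius after training)}
As in the original statement, the cover is given before the sample is drawn. This is irrelevant to part (A). If $p\ge3$ and $\delta\le1/2$, part (B) also holds for all $\gamma$ and all covers simultaneously, so $\gamma_\Theta$ may be computed from the trained model. Both remarks are verified in Appendix~\ref{app:remarks}.
\end{remark}

\subsection{Beyond the First-Order Model}

A sample optimum of a nonlinear model need not be flat at radius $\gamma_\Theta$. The original argument does not reach this case, and here the VC dimensions are useful.

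\begin{theorem}[Nonlinear models]\label{thm:nonlinear}
For every model, with probability at least $1-\delta$, inequality \eqref{eq:main} holds simultaneously for all sample optima and all finite covers of $\Theta$, of any size $M$, with $\max_kv_k\le N/10$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:nonlinear}.
\end{proof}

\section{Examination of the Assumptions}\label{sec:tests}

We have made explicit several assumptions that are implicit in \citet{YY}. The following examples show that they cannot simply be removed. In those concerning \eqref{eq:main}, we take $n=p=c=1$ and $\Theta=[0,1]$, and $\cA$ adds uniform noise on $[-1,1]$, so that $\gamma_\cA=1$.

\subsection{Tests on the Loss}

Let $f(x;\theta)=x+\theta$, so that $\gamma_\Theta=1$ and $M=1$. Let $\cD$ be the point mass at $(0,0)$, and let $\opt=0$.

\textbf{Unbounded losses.}
Take $\cL(w,y)=\max(|w-y|-1,0)$, and let $\cT$ be the point mass at $(a,0)$ with $a>1$. Then $\opt$ is an optimum in both senses and $\cE_\cT(\opt)=a-1$. The right side of \eqref{eq:main} does not depend on $a$, so the inequality fails for large $a$.

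\textbf{Losses carried by null sets.}
Take $\cL(w,y)=\mathbf{1}\{w=y\}$ and $\cT=\cD$. The expected augmented loss of $\opt$ is $0$, but its target risk is $1$. Since $v_1=1$, inequality \eqref{eq:main} fails for large $N$. Without a regularity assumption, zero augmented loss must therefore be read pointwise.

\subsection{Tests on the First-Order Model}

\textbf{The duality is not exact.}
Let $f(x;\theta)=\tanh x+\theta$ at $x=\theta=0$, where both Jacobians equal $1$. A parameter shift $\Delta\in(0,1)$ is reproduced only by the input shift $\operatorname{artanh}\Delta$, which exceeds $\Delta$. Theorem~1(A) of \citet{YY} predicts a shift of size at most $\Delta$, so it must be understood as a first-order statement.

\textbf{The bound can fail for sample optima.}
Let $N\ge3$ and $\delta=1/2$, and let $\cD=\cT$ be uniform on the examples $(3i,1)$, $1\le i\le2N$. Choose smooth functions $\chi_i\ge0$ with disjoint supports in $(0,\infty)$ and with $\chi_i=1$ on $[3i-1,3i+1]$. For the $N$-element sets $I\subset\{1,\dots,2N\}$, choose smooth functions $\psi_I\ge0$ with disjoint supports in $(0,1)$, and points $\theta_I$ with $\psi_I(\theta_I)=1$ and $\psi_I'(\theta_I)=1/(6N)$. Put
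\[
f(x;\theta)=x\sum_I\psi_I(\theta)\sum_{i\in I}\chi_i(x).
\]
Predict the label $1$ if $f>0$ and the label $0$ otherwise, and use the $0$--$1$ loss.

The region where $1$ is predicted is either empty or a union of $N$ of the $2N$ sets $\{\chi_i>0\}$, and every such union occurs. The VC dimension is therefore $N$. Every training set has its inputs in $\{3i:i\in I\}$ for some $I$, and then $\theta_I$ is a sample optimum with risk $1/2$. At $\theta_I$ the input Jacobians equal $1$ and the parameter Jacobians lie in $(0,1]$, so $M=1$. The right side of \eqref{eq:main} is $\sqrt{(\log2)/N}<1/2$, and the inequality fails for every training set.

\section{Discussion and Future Work}

Table~\ref{tab:scope} summarizes the status of the inequality. The proof of Theorem~\ref{thm:main} is simpler than the original in two respects.

\begin{itemize}
\item It imports no generalization bound.
\begin{itemize}
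\item[--] The probabilistic content is that $N$ independent examples all miss a set of probability $\varepsilon$ with probability $(1-\varepsilon)^N$, followed by a union bound.
\end{itemize}
\item It needs fewer intermediate objects.
\begin{itemize}
\item[--] The two worst-case empirical risks, the sets $\Theta_k$, and their VC dimensions play no role. For population optima, Jacobians and flatness play no role either.
\end{itemize}
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Optimum} & \textbf{Model} & \textbf{VC dimensions} & \textbf{Inequality \eqref{eq:main}}\\
\midrule
Population & arbitrary & any with $B>0$ & holds (Theorem~\ref{thm:main}(A))\\
Sample & first-order & $v_k\le N$ & holds (Theorem~\ref{thm:main}(B))\\
\midrule
Sample & arbitrary & $v_k\le N/10$ & holds (Theorem~\ref{thm:nonlinear})\\
Sample & arbitrary & $v_k=N$ & can fail (Section~\ref{sec:tests})\\
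\bottomrule
\end{tabular}
\caption{The first row is the theorem as Yoo and Yoon define it, and the second is the setting of their proof. The last two rows go beyond that setting.}
\label{tab:scope}
\end{table}

Two limitations remain. First, for sample optima of nonlinear models we have not located the point between $v_k=N/10$ and $v_k=N$ at which the inequality stops being valid. Second, like the original theorem, our results concern exact optima. A small average augmented loss does not imply \eqref{eq:ball}, so approximate optima would call for a quantitative form of PSA.

\section{Related Works}

\subsection{Augmentations and Distribution Shift}

The PSA condition, the radius $\gamma_\Theta$, the computation in Lemma~\ref{lem:clean}(B), and inequality \eqref{eq:main} are due to \citet{YY}. The passage from source to target risk through total variation is standard \citep{BenDavid,SWAD}. More recently, \citet{Bouyahia} have bounded the generalization gap under augmentation by information-theoretic methods, which lead to a different kind of inequality.

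\subsection{Flat Minima and Generalization}

\citet{HS} argue that flat minima generalize because they can be specified with low precision. The closest precursor of Theorem~\ref{thm:main}(B) is the work of \citet[Theorems~3.2 and 3.3]{NR}, which is also free of VC theory. For a loss continuous in the parameter, they cover a compact parameter set by balls of radius $\gamma/2$, choose a risk maximizer in each ball, and apply a concentration inequality to these points. They obtain the count $\lceil\diam(\Theta)/\gamma\rceil^p$ for the sup-norm, and a count with an unspecified constant for other norms. \citet{SWAD} build on that work to state the Euclidean bound, with VC dimensions, that Yoo and Yoon invoke.

We keep the comparison with a fixed nearby parameter, but take a net of the high-risk set itself. Every net point then has high risk automatically, so we need no maximizers, continuity, or compactness, and the radius need not be halved. The Euclidean net may have more than $M$ points. An elementary bound on $(1-\varepsilon)^N$ absorbs this excess and recovers the stated constant.

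\subsection{Other Related Works}

The union bound over high-risk hypotheses is the Occam argument of \citet{Occam}, and the volume bound for separated sets is classical \citep[see][Section~4.2]{Vershynin}. \citet{Martinetz} use the factor $(1-\varepsilon)^N$ to bound the expected volume of high-risk interpolating parameters. Theorem~\ref{thm:nonlinear} follows the ghost-sample method of \citet{VC}. Ghost samples larger than the training set have been used to improve constants by \citet{Devroye}, \citet{STAB}, \citet{Catoni}, and \citet{Leboeuf}. We claim no novelty for that method and only tune it to yield \eqref{eq:main}.

\section{Conclusion}

The generalization bound for proximal-support augmentations has an elementary proof. For population optima it reduces to the total variation inequality. For sample optima in the first-order model it follows from one packing and one union bound. Outside that model the sample version needs a further hypothesis, and $N\ge10\max_kv_k$ is sufficient.

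\appendix

\section{Supplementary Materials}

Sections~\ref{app:lemma} and \ref{app:main} form the complete proof of the main theorem and rely on no cited result. Sections~\ref{app:remarks} and \ref{app:nonlinear} prove the extensions.

\section{Proofs of the Results}

\subsection{Proof of Lemma~\ref{lem:clean}}\label{app:lemma}

\begin{proof}
For (A), take $u=0$ in \eqref{eq:ball}.

For (B), let $\|\Delta\|\le\gamma_\Theta$ and put $u=(\Jx^i)^+\Jt^i\Delta$, where $^+$ denotes the pseudoinverse. Since $\Jx^i$ has rank $c$,
\[
\Jx^iu=\Jt^i\Delta\qquad\text{and}\qquad\|u\|\le\frac{\sigma_{\max}(\Jt^i)}{\sigma_{\min}(\Jx^i)}\,\gamma_\Theta\le\gamma_\cA.
\]
Hence $f(x_i;\opt+\Delta)=f(x_i+u;\opt)$, and this output has zero loss by \eqref{eq:ball}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Since the loss lies in $[0,1]$, every $\theta$ satisfies
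\begin{equation}\label{eq:shift}
\cE_\cT(\theta)-\cE_\cD(\theta)=\int_0^1\bigl[\Prob_\cT(\ell_\theta>t)-\Prob_\cD(\ell_\theta>t)\bigr]\,dt\le\frac12\Div(\cD,\cT).
\end{equation}
As $\hat\cE_{\tilde\cD}\ge0$, it suffices to show that $\cE_\cD(\opt)<B$.

\medskip
\noindent\textbf{(A)} Lemma~\ref{lem:clean}(A) gives $\cE_\cD(\opt)=0<B$. The sharper claim is \eqref{eq:shift}.

\medskip
\noindent\textbf{(B)} Put
\[
j=\lceil\diam(\Theta)/\gamma\rceil,\qquad r=\diam(\Theta)/j\le\gamma,\qquad\varepsilon=\sqrt{\log(M/\delta)/N}\le B.
\]
Call $\theta\in\Theta$ \emph{bad} if $\cE_\cD(\theta)\ge\varepsilon$. We may assume $\varepsilon\le1$, since otherwise no parameter is bad.

\emph{Packing.} Let $P$ be a set of bad parameters with pairwise distances greater than $r$. We claim that $|P|\le M^{7/3}$. If $j=1$, then $r=\diam(\Theta)$ and $|P|\le1$. If $j\ge2$, the balls of radius $r/2$ around the points of $P$ are disjoint and lie in one ball of radius $jr+r/2$. Comparing volumes gives
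\[
|P|\le(2j+1)^p\le j^{7p/3}=M^{7/3},
\]
where we used $5^3<2^7$ for $j=2$ and $2j+1\le j^2$ for $j\ge3$. Fix a maximal such set $P$ before drawing $S$. Every bad parameter is then within distance $r$ of a point of $P$.

\emph{Sampling.} We have $1-t\le e^{-7t^2/3}$ on $[0,1]$. Indeed, $\frac73<\frac{50}{21}$, and the function $-\log(1-t)-\frac{50}{21}t^2$ vanishes at $0$, decreases only on $[0.3,0.7]$, and equals $\log\frac{10}{3}-\frac76>0$ at $t=0.7$. A bad parameter has positive loss on a random example with probability at least $\varepsilon$. Therefore
\begin{equation}\label{eq:union}
\Prob\bigl(\text{some }\theta\in P\text{ has zero loss on }S\bigr)\le|P|(1-\varepsilon)^N\le|P|\,(\delta/M)^{7/3}\le\delta.
\end{equation}

\emph{Flatness.} Suppose that a sample optimum as in the statement is bad. Then some $\theta\in P$ lies within distance $r\le\gamma_\Theta$ of it, and $\theta$ has zero loss on $S$ by Lemma~\ref{lem:clean}(B). So outside the event in \eqref{eq:union}, every such optimum has $\cE_\cD(\opt)<\varepsilon\le B$.
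\end{proof}

\subsection{Proofs of Remarks~\ref{rem:fast} and \ref{rem:adaptive}}\label{app:remarks}

\begin{proof}
For Remark~\ref{rem:fast}, repeat the proof of part (B) with $\varepsilon=\log(M^{7/3}/\delta)/N$, and replace \eqref{eq:union} by $|P|(1-\varepsilon)^N\le M^{7/3}e^{-N\varepsilon}=\delta$.

For Remark~\ref{rem:adaptive}, note that the event in \eqref{eq:union} depends on $\gamma$ only through $j$, and not on the cover. For $j\ge2$ we have $(2j+1)/j^{7/3}\le\frac52j^{-4/3}<1$. If $p\ge3$ and $\delta\le1/2$, the union of these events over all $j\ge1$ thus has probability at most
\[
\delta^{7/3}\Bigl(1+\sum_{j\ge2}\Bigl(\frac{2j+1}{j^{7/3}}\Bigr)^p\Bigr)
\le\delta^{7/3}\Bigl(1+\frac{125}{8}\sum_{j\ge2}j^{-4}\Bigr)
<2.3\,\delta^{7/3}<\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonlinear}}\label{app:nonlinear}

We use Sauer's lemma \citep{Sauer} in its usual form: a family of sets of VC dimension $v$ has at most $(em/v)^v$ traces on $m\ge v$ points. The bound is read as $1$ when $v=0$.

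\begin{proof}
Extend $S$ to independent examples $z_1,\dots,z_{10N}$ from $\cD$, and let
\[
I_\theta=\{i\le10N:\ell_\theta(z_i)>0\}.
\]
Let $\Pi$ be the largest number of distinct sets $I_\theta$, $\theta\in\Theta$, over all values of the $10N$ examples. The function $\varphi(s)=(1-s/(10N))^{-N}$ is convex and increasing on $[0,9N]$. Let $W$ be the sum of $\varphi(|I|)$ over the distinct sets $I=I_\theta$ that avoid $\{1,\dots,N\}$. The event that a given $I$ occurs is the projection of a Borel set, so $W$ is measurable for the completed product measure.

\emph{Upper bound on $W$.} By exchangeability, $\E W$ does not change if $\{1,\dots,N\}$ is replaced by an independent uniformly random set of $N$ indices. Such a set never avoids an $I$ with $|I|>9N$. It avoids any other $I$ with probability
\[
\prod_{i=0}^{N-1}\Bigl(1-\frac{|I|}{10N-i}\Bigr)\le\frac1{\varphi(|I|)}.
\]
Hence $\E W\le\Pi$. By Markov's inequality, $\E[W\,|\,S]<\Pi/\delta$ with probability at least $1-\delta$. Fix $S$ in this event, which involves no cover.

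\emph{Lower bound on $W$.} Let $\opt$ be a sample optimum and put $t=\cE_\cD(\opt)$. By Lemma~\ref{lem:clean}(A), the set $I_{\opt}$ avoids $\{1,\dots,N\}$. Its expected size given $S$ is at least $9Nt$. Jensen's inequality gives $\E[W\,|\,S]\ge\varphi(9Nt)$, and so
\begin{equation}\label{eq:growth}
-\log(1-0.9t)<\frac1N\log\frac\Pi\delta.
\end{equation}

\emph{Constants.} Take any cover with $\alpha:=\max_kv_k/N\le1/10$. Sauer's lemma gives
\[
\Pi\le M\max_k(10eN/v_k)^{v_k}.
\]
Also $B^2\ge\alpha\log10\ge(10\log10)\,\alpha^2$. The right side of \eqref{eq:growth} is therefore at most
\[
B^2+\alpha\log(10e)\le B^2+\frac{\log(10e)}{\sqrt{10\log10}}\,B\le B^2+0.689B.
\]
For the left side, the function $-\log(1-s)/s=\sum_{i\ge0}s^i/(i+1)$ is convex on $[0,1)$. It lies above its tangent at $s=1/2$, which is
\[
(4\log2-2)+(4-4\log2)s\ge0.7725+1.2274s.
\]
Taking $s=0.9t$ and using $t^2\le t$, we get
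\[
-\log(1-0.9t)\ge0.6952t+0.9941t^2\ge t^2+0.689t.
\]
Thus $t^2+0.689t<B^2+0.689B$, which means $t<B$. Inequality \eqref{eq:main} now follows from \eqref{eq:shift}.
\end{proof}

\end{document}
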